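# The Price of an Approximate Posterior in Batch Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Thompson sampling (TS) is usually scaled up by replacing the Gaussian process (GP) posterior with a sparse approximation. Existing regret bounds charge only a constant factor for a constant-factor error in the posterior variance. We show that with large batches this error enters the exponent of the regret, and we determine the exponent. Suppose the sampling covariance is correct within a factor $\kappa$, and consider $N$ candidates, information gain $\gamma$, inflation $\alpha$ and batch size $B$. Up to logarithmic factors, the worst-case cost of batching is additive and equals
$$B+B\min\Big\{\gamma,\ \big(\alpha^2\gamma N^{\kappa-1}/B\big)^{1/(1+\kappa)}\Big\}.$$
The upper bound holds for every kernel, and a sparse variational GP attains it. When $\alpha$ and $\gamma$ are subpolynomial in $N$, there is a sharp threshold at $\kappa=1+\log B/\log N$. Below it, batching costs polylogarithmically many rounds. Above it, batching can cost about $\gamma$ rounds. For Matérn kernels, a constant-factor error can cause linear regret at horizons where exact TS has polynomially smaller regret.

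## 1 Introduction

TS is easy to parallelize: each of $B$ workers draws a function from the posterior and evaluates its maximizer [2, 3]. Large batches produce large data sets, so the posterior is commonly replaced by a sparse variational GP (SVGP) [4].

Vakili, Moss, Artemev, Dutordoir and Picheny [1] analysed this combination. They assume that the approximate standard deviation is within factors $\underline a$ and $\bar a$ of the exact one. Ignoring an additive error term, their bound over $T$ rounds is $\tilde O(\underline a\bar a\,B\sqrt{T\gamma_T\gamma_{TB}})$. For $B=1$ it recovers the sequential guarantee of [5]. It suggests that batching may cost a factor $\sqrt B$, and that a constant error costs a constant factor whatever the batch size.

Other work treats these two effects largely in isolation. Constant-factor spectral accuracy suffices for sketched GP-UCB [6], including with adaptively sized batches [7]. With exact posteriors, the cost of batching can be made additive, by an uncertainty-sampling phase [8] or by counting the rounds in which the precision doubles [9]. The latter gives a burn-in of order $B$ times the dimension for general action sets. Takeno and Iwazaki [10] recently obtained additive bounds for batched GP-TS. Phan et al. [11] showed that a small constant divergence from the posterior can cause linear regret for sequential TS. The errors considered here are of a milder kind, which sequential TS with inflation tolerates. Moss et al. [12] showed empirically that the placement of inducing points matters in high-throughput optimization. We know of no earlier result that quantifies how covariance error and batch size interact.

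The interaction arises as follows. The maximum of many Gaussian variables is tightly concentrated. Overstating the variance of one group of candidates can therefore attract almost the whole batch to that group. A single query would have been enough to correct the error, but all $B$ are spent before the model is updated. The same thing can then happen to another group.

We make three contributions. First, we prove a regret bound with an explicit additive burn-in for every sampler whose covariance is accurate within a factor $\kappa$ (Theorem 1). Second, we show that an SVGP attains this burn-in, jointly in all five parameters and up to logarithmic factors (Theorem 2). Finally, we show that a polynomial gap between exact and approximate sampling also occurs for Matérn kernels in fixed dimension (Theorem 3).

## 2 Problem Formulation

We maximize $f$ over a finite set $\mathcal X$ with at most $N$ points, such as the discretization used in [1]. An optional initial design is evaluated first and is not charged. In each round $t\in[T]$ we select $x_{t,1},\dots,x_{t,B}$ and then observe noisy values of $f$ at these points. Put $n=TB$, let $x^*$ maximize $f$, and let $\Delta(x)=f(x^*)-f(x)$. The regret is
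$$R(T,B)=\mathbb E\sum_{t=1}^T\sum_{b=1}^B\Delta(x_{t,b}).$$

**Assumption 1.** The noise variables are i.i.d. and $R_\epsilon$-sub-Gaussian. The kernel satisfies $k(x,x)\le1$, and $f$ has norm at most $1$ in its reproducing kernel Hilbert space (RKHS).

Thus $0\le\Delta\le2$. Throughout, $\gamma\ge1$ is an upper bound on the maximal information gain for the total number of evaluations, including the initial design.

## 3 Gaussian Processes and Sparse Models

### 3.1 Exact models

Write $\phi_x=k(\cdot,x)$ and $g(x)=\langle g,\phi_x\rangle$. We work in a fixed finite-dimensional subspace of the RKHS that contains $f$, all $\phi_x$, and any other directions the sampler uses. We set the regularization parameter to $1$.

Let the rows of $\Phi_t$ be the features evaluated up to the end of round $t$, and let $\mathbf y_t$ collect the observations. The posterior is $\mathcal N(\mu_t,\Sigma_t)$, where
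$$V_t=I+\Phi_t^\top\Phi_t,\qquad\Sigma_t=V_t^{-1},\qquad\mu_t=\Sigma_t\Phi_t^\top\mathbf y_t.$$
Put $\sigma_t^2(x)=\phi_x^\top\Sigma_t\phi_x$. By the definition of $\gamma$, we have $\log\det V_T\le2\gamma$.

Let $\mathbf e_t$ be the noise vector and $u=1+R_\epsilon\sqrt{2\gamma+2\log n}$. By [13, Theorems 1 and 2], with probability at least $1-1/n$, for all $t\le T$,
$$\|\Phi_t^\top\mathbf e_t\|_{\Sigma_t}\le u-1,\qquad\|\mu_t-f\|_{V_t}\le u.\tag{1}$$

### 3.2 Sparse variational models

Let $\Pi$ project onto the span of the inducing directions. For inducing points $z$, these are the vectors $\phi_z$. The optimal variational posterior [4] is $\mathcal N(\tilde\mu_t,\tilde V_t^{-1})$, where
$$\tilde V_t=I+\Pi\Phi_t^\top\Phi_t\Pi,\qquad\tilde\mu_t=\tilde V_t^{-1}\Pi\Phi_t^\top\mathbf y_t.\tag{2}$$
Directions orthogonal to the inducing span keep their prior variance.

## 4 Batch Thompson Sampling with Approximate Models

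In round $t$, a *sampler* chooses $m_t$ and $C_t$ from the history, possibly at random. It draws $B$ independent functions from $\mathcal N(m_t,C_t)$ and queries their maximizers. Ties are broken in a fixed order. Exact TS with inflation $\alpha\ge1$ uses $m_t=\mu_{t-1}$ and $C_t=\alpha^2\Sigma_{t-1}$.

**Assumption 2 (quality of the approximation).** With probability at least $1-1/n$, for all $t\in[T]$,
$$\alpha^2\Sigma_{t-1}\preceq C_t\preceq\kappa\alpha^2\Sigma_{t-1},\qquad\|m_t-f\|_{V_{t-1}}\le\omega\alpha.$$

The first condition is the covariance version of Assumption 3 in [1]. It has no additive error and, after rescaling $\alpha$, it has $\kappa=(\underline a\bar a)^2$. By (1), exact TS satisfies Assumption 2 with $\kappa=1$ and $\omega=u/\alpha$.

## 5 Regret Analysis

Define
$$B_\kappa=\alpha^2\gamma N^{\kappa-1},\qquad T_\kappa=\min\Big\{\gamma,\ (B_\kappa/B)^{1/(1+\kappa)}\Big\}.$$
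The symbols $\lesssim$ and $\tilde O$ hide powers of $\log(2Nn\alpha)$ and constants that depend only on an upper bound for $\kappa$. All proofs are in Appendix A.

### 5.1 Regret bound for a given accuracy

**Theorem 1.** Under Assumptions 1 and 2, with $\Lambda=\exp(\omega\sqrt{2\log n}+\omega^2/2)$,
$$R(T,B)\lesssim\Lambda^2\big(\alpha\sqrt{n\gamma}+B+BT_\kappa\big).$$

The inflation in [1] corresponds to a constant $\omega$, for which $\Lambda=n^{o(1)}$. Inflating by a further factor $\sqrt{\log n}$ makes $\Lambda$ constant.

The first term is the sequential bound of [5] for $n$ evaluations. The other two form the burn-in, summarized in Table 1. The bound $B\gamma$ follows from the doubling argument of [9]. The rest of the table needs a different argument.

| Batch size | Burn-in |
|---|---|
| $B\le B_\kappa/\gamma^{1+\kappa}$ | $B\gamma$ |
| $B_\kappa/\gamma^{1+\kappa}\le B\le B_\kappa$ | $B^{\kappa/(1+\kappa)}B_\kappa^{1/(1+\kappa)}$ |
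| $B\ge B_\kappa$ | $B$ |

*Table 1: Worst-case burn-in, up to logarithmic factors.*

### 5.2 Sparse models attain the bound

**Theorem 2.** For every $\kappa>1$ there is a constant $C$ such that the following holds. Let $1\le\gamma\le N$, $\alpha\ge1$, $B\ge1$ and
$$1\le T\le\frac{T_\kappa}{C\log^C(2NB\alpha)}.$$
There is a noise-free instance with a linear kernel, at most $N$ candidates and information gain at most $\gamma$, together with an initial design of size $O(\alpha^2\gamma)$ and a rule for choosing inducing points among the data, such that:

1. in every round, $\tilde\mu_t=\mu_t$ and $\Sigma_t\preceq\tilde V_t^{-1}\preceq\kappa\Sigma_t$;
2. batch TS from this SVGP with inflation $\alpha$ has $R(T,B)\ge TB/8$.

This model satisfies Assumption 2 with $\omega=1/\alpha$. It also satisfies Assumptions 3 and 4 of [1] with $\underline a=1$, $\bar a=\sqrt\kappa$, and no error in the mean.

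Two consequences follow from the formula for $T_\kappa$.

- **A sharp threshold.** Let $B=N^b$ and $\alpha,\gamma=N^{o(1)}$, and let $N$ be large. If $\kappa<1+b$, every admissible sampler has burn-in $\tilde O(B)$. If $\kappa>1+b$, some SVGP has burn-in $\tilde\Omega(B\gamma)$.
- **The error enters the exponent.** Let $\gamma=B=N$ and let $\alpha$ be polylogarithmic. The worst-case burn-in is then $\tilde\Theta(N^{2\kappa/(1+\kappa)})$, compared with $\tilde O(N)$ for exact TS.

The next statement gives a sufficient condition for avoiding this cost. It is a variant of the perturbation bounds in [6].

**Proposition 1.** Suppose that in every round $\|\Phi_t(I-\Pi)\|_{\rm op}\le\varepsilon\le1/6$. Then sampling from $\mathcal N(\tilde\mu_t,(1+3\varepsilon)\alpha^2\tilde V_t^{-1})$ satisfies Assumption 2 with $\kappa=1+12\varepsilon$ and $\omega=2u/\alpha$. If also $\varepsilon\le1/\log N$ and $\alpha\ge u\sqrt{\log n}$, then $R(T,B)\lesssim\alpha\sqrt{n\gamma}+B$.

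The squared norm in this condition is at most the trace of the Nyström residual, which is the quantity controlled in [1, Proposition 1]. Making that trace logarithmically small therefore replaces the factor $\sqrt B$ by an additive $B$.

### 5.3 Application to Matérn kernels

Let $k$ be a Matérn kernel on $[0,1]^d$ with smoothness $\nu>d/2$, and put $q=d/(2\nu+d)<1/2$. For $O(n)$ evaluations, the information gain is $\tilde O(n^q)$ [14, 15]. In this subsection, constants may depend on all quantities that are held fixed.

**Theorem 3.** Fix a non-constant $f$ and a noise law satisfying Assumption 1, together with $0<b<qd/(2\nu)$ and $C_1\ge1$. Let $T\to\infty$ and $B=\lceil T^{1/b-1}\rceil$. Let $\alpha=n^{q/2}\log^Cn$, with $C$ large enough that $\alpha\ge u\sqrt{\log n}$.

There are a constant $\kappa$ and an initial design of size $o(n)$ such that the following holds on every discretization that contains the design and has at most $n^{C_1}$ points:

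1. exact TS has regret $\tilde O(n^{1/2+q}+n^{1-b})$;
2. some sampler with the exact mean, satisfying Assumption 2 with this $\kappa$, has regret $\Omega(n)$.

Up to logarithms, this is the inflation prescribed in [1]. There is no conflict with the bound of [1], which exceeds $n$ at these horizons.

## 6 Discussion

The factor $\sqrt B$ in [1] can be replaced by an additive burn-in when the whole covariance is approximated. That burn-in, however, depends on the accuracy through its exponent. A covariance error of relative size $1/\log N$ is always harmless, while an arbitrarily small constant error can be polynomially costly.

The lower bounds concern what an accuracy guarantee can imply. They use an initial design and a deliberately chosen approximation, and they do not show that k-DPP, greedy or k-means selection behaves in this way. We also take the inflation to be constant over a known horizon, and we do not model the truncation of the prior in decoupled sampling. Since powers of $\log N$ are hidden, the bounds are informative when $\log N$ is small relative to $\gamma$. The exact critical value of $\kappa$ for Matérn kernels remains open.

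## A Detailed Proofs

### A.1 Proof of Theorem 1

The argument compares different rounds. A round with large regret must resolve a group of candidates whose sampled values are high. That group had at least as much variance in earlier rounds, so it had a chance of being selected then. If many such groups remain, these chances add up, and the batch finds them early.

We first quantify the chance. The following is a short consequence of the Brascamp–Lieb inequality, and we do not claim it as new.

**Lemma 1.** If $0\prec C'\preceq C\preceq\lambda C'$ and $A$ is convex, then
$$\mathcal N(0,C')(A)\ge\mathcal N(0,C)(A)^\lambda.$$

*Proof.* After a linear change of variables, $C=I$ and $C'=\operatorname{diag}(\lambda^{-\beta_i})$ with $\beta_i\in[0,1]$. Let $C_s=\operatorname{diag}(\lambda^{-s\beta_i})$ and $p(s)=\mathcal N(0,C_s)(A)$. We may assume $p>0$.

Let $\xi$ be a standard Gaussian vector conditioned on $C_s^{1/2}\xi\in A$, and let $v=\mathbb E\xi$. Differentiating the density gives
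$$(\log p)'=\frac{\log\lambda}{2}\sum_i\beta_i\big(1-\operatorname{Var}\xi_i-v_i^2\big).$$
A standard Gaussian conditioned on a convex set has covariance at most $I$ [16]. Also, Jensen's inequality gives $e^{|v|^2}\le\mathbb Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2}/p$, so $|v|^2\le2\log(1/p)$.

Hence $\psi=\log(1/p)$ satisfies $\psi'\le\psi\log\lambda$, and $\psi(1)\le\lambda\psi(0)$. $\square$

Let $\pi_t$ be the law of the maximizer of $g(x)-\Delta(x)$ for $g\sim\mathcal N(0,C_t)$. This is the query distribution that the sampler would have if its mean were $f$. Write $\pi_t(h)$ for the expectation of $h$ under $\pi_t$, and put
$$S=\sum_{t=1}^T\pi_t(\sigma_t^2).$$
Note that $\sigma_t$ is the standard deviation *after* round $t$.

The next lemma is a statement about fixed matrices. Its probabilities refer only to auxiliary Gaussian vectors.

**Lemma 2.** Fix a sequence of designs and matrices with $\alpha^2\Sigma_{t-1}\preceq C_t\preceq\kappa\alpha^2\Sigma_{t-1}$. For $z\in[1/n,2]$, put $W=\alpha^2S/z^2+1/n$. Then
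$$\sum_{t=1}^T\pi_t(\Delta\ge z)\lesssim1+W+(WN^{\kappa-1})^{1/(1+\kappa)}.$$

*Proof.* Set
$$\ell=\log(16Nn^3\alpha),\quad\delta=1/\ell,\quad\zeta=\delta z/3,\quad r=\delta\zeta/5,\quad\lambda=\kappa(1+\delta)^6.$$
Put $\Gamma_t=\alpha^2\Sigma_t$ and $\eta=2Ne^{-\ell}\le n^{-3}/8$. Define the *unresolved* and *newly resolved* candidates by
$$U_t=\{x:\sqrt{2\kappa\ell}\,\alpha\sigma_t(x)>r\},\qquad A_t=U_{t-1}\setminus U_t.$$
The sets $A_t$ are disjoint. By a union bound, every centred Gaussian $g$ with covariance at most $\kappa\Gamma_t$ satisfies
$$\Pr\big[\exists x\notin U_t:\ |g(x)|>r\big]\le\eta.\tag{3}$$
Write $\rho_t=\pi_t(\Delta\ge z)$ and $w_t=\pi_t(U_t)$.

**Regret implies a high sample on $A_t$.** Let $g\sim\mathcal N(0,C_t)$ and $Y=g-\Delta$, and let $X$ maximize $Y$. Define the *level*
$$y_t=\min\{y\ge\zeta:\ \Pr[\max Y>y]\le1/8\}.$$
Then $\zeta\le y_t\le\alpha\sqrt{2\kappa\ell}$. We claim that
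$$\Pr\big[(1+\delta)g(X)\ge y_t+\Delta(X)\big]\ge\rho_t/8.\tag{4}$$
There are three cases.

- If $y_t>\zeta$, then $\Pr[\max Y\ge y_t]\ge1/8$, which gives (4).
- If $y_t=\zeta$ and $\Pr[g(x^*)\le-\zeta]\ge\rho_t/2$, symmetry gives $\Pr[\max Y\ge\zeta]\ge\rho_t/2$, and again (4) holds.
- Otherwise, with probability at least $\rho_t/2$, both $\Delta(X)\ge z$ and $Y(X)\ge g(x^*)>-\zeta$. On that event,
$$(1+\delta)g(X)\ge\Delta(X)+\delta z-(1+\delta)\zeta\ge\Delta(X)+\zeta.$$

On the event in (4), $g(X)>r$. By (3), we have $X\in U_{t-1}$ except with probability $\eta$. Also $X\notin U_t$ except with probability $w_t$. Put $\bar\rho_t=(\rho_t/8-w_t-\eta)_+$. Then $(1+\delta)^3g$ belongs, with probability at least $\bar\rho_t$, to the set
$$H_t=\{h:\ h(x)\ge(1+\delta)^2y_t+\Delta(x)\text{ for some }x\in A_t\}.$$

**The exact posterior also produces such samples.** Splitting $H_t$ according to the first $x$ that satisfies the inequality gives $|A_t|$ disjoint convex sets. The covariance of $(1+\delta)^3g$ lies between $\Gamma_{t-1}$ and $\lambda\Gamma_{t-1}$. By Lemma 1 and the convexity of $p\mapsto p^\lambda$,
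$$\mathcal N(0,\Gamma_{t-1})(H_t)\ge p_t:=\bar\rho_t^{\lambda}|A_t|^{1-\lambda}.\tag{5}$$
If $A_t$ is empty, then $\bar\rho_t=0$ and we set $p_t=0$.

**Contributions of later rounds add up.** Fix a round $s$ and a set $\mathcal T$ of later rounds $t$ with $(1+\delta)y_t\ge y_s$. We show that
$$w_s+2T\eta\ge\tfrac18\min\Big\{1,\sum_{t\in\mathcal T}p_t\Big\}.\tag{6}$$

Decompose $g\sim\mathcal N(0,C_s)$ into independent centred Gaussians,
$$g=g_s+d_{s+1}+\dots+d_T+d_{T+1}.$$
Here $g_s$ has covariance $C_s-\Gamma_s$, each $d_t$ with $t\le T$ has covariance $\Gamma_{t-1}-\Gamma_t$, and $d_{T+1}$ has covariance $\Gamma_T$. Put $g_t=g_{t-1}+d_t$, so that $g-g_t\sim\mathcal N(0,\Gamma_t)$. For $t\in\mathcal T$, define
$$E_t=\{d_t(x)\ge y_s+\Delta(x)+4r\text{ for some }x\in A_t\}.$$

We have $(1+\delta)^2y_t\ge y_s+5r$ and $d_t+(g-g_t)\sim\mathcal N(0,\Gamma_{t-1})$. So (3) and (5) give $\Pr[E_t]\ge p_t-\eta$. The events $E_t$ are independent, and therefore
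$$\Pr\Big[\bigcup_{t\in\mathcal T}E_t\Big]\ge\tfrac12\min\Big\{1,\sum_{t\in\mathcal T}p_t\Big\}-T\eta.$$

Let $F$ be the event that $g_s(x)-\Delta(x)\le y_s+r$ for all $x\notin U_s$. By the definition of $y_s$ and (3), $\Pr[F]\ge7/8-\eta$.

On $\bigcup E_t$, take the *last* $t$ for which $E_t$ occurs, and its first witness $x$. The event that this index equals $t$, and the witness, depend only on $d_t,\dots,d_T$. They are therefore independent of $(g_s,g_{t-1})$. Conditionally on them, $F$ and $\{g_{t-1}(x)\ge0\}$ occur together with probability at least $3/8-\eta\ge1/4$.

Finally, discard the event that $|g-g_{t'}|>r$ somewhere outside $U_{t'}$ for some $s\le t'\le T$. By (3), it has probability at most $T\eta$. On what remains, the witness has $g(x)-\Delta(x)\ge y_s+3r$, while every candidate outside $U_s$ has value at most $y_s+2r$. The maximizer thus lies in $U_s$, which proves (6).

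**Counting rounds.** Put $\Omega=\sum_s(w_s+2T\eta)$. Markov's inequality gives $w_s\le2\kappa\ell\alpha^2\pi_s(\sigma_s^2)/r^2$, so $\Omega\lesssim W$.

Group the rounds according to the interval $[\zeta(1+\delta)^i,\zeta(1+\delta)^{i+1})$ that contains $y_t$. There are $O(\ell^2)$ groups. Let
$$G=(8\Omega N^{\lambda-1})^{1/(1+\lambda)},\qquad j=\lfloor8\Omega+G\rfloor+1.$$
Consider a group with more than $j$ rounds. One of its first $j$ rounds has $w_s+2T\eta\le\Omega/j<1/8$. By (6), the rounds after the first $j$ satisfy $\sum p_t\le8\Omega/j$. Over those rounds, Hölder's inequality and $\sum|A_t|\le N$ give
$$\sum\bar\rho_t=\sum p_t^{1/\lambda}|A_t|^{1-1/\lambda}\le\big(8\Omega N^{\lambda-1}/j\big)^{1/\lambda}\le G.$$
So every group contributes at most $j+G$ to $\sum_t\bar\rho_t$. Since $\rho_t\le8(\bar\rho_t+w_t+\eta)$, we obtain $\sum_t\rho_t\lesssim1+\Omega+G$.

Lastly, $\lambda\ge\kappa$ and $N^{\lambda-\kappa}\le e^{63\kappa}$, so $G\lesssim1+(WN^{\kappa-1})^{1/(1+\kappa)}$. $\square$

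**Accounting for the mean.** Let $q_t$ be the actual query distribution, and let $\mathcal E$ be the event in Assumption 2. On $\mathcal E$, we have $\|m_t-f\|_{C_t^{-1}}\le\omega$. Under either of $\mathcal N(m_t,C_t)$ and $\mathcal N(f,C_t)$, its likelihood ratio against the other then exceeds $\Lambda$ with probability at most $1/n$. Hence, simultaneously for all $h:\mathcal X\to[0,1]$,
$$q_t(h)\le\Lambda\pi_t(h)+1/n,\qquad\pi_t(h)\le\Lambda q_t(h)+1/n.\tag{7}$$
In particular,
$$R(T,B)\le4+\Lambda B\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\pi_t(\Delta)\Big].\tag{8}$$

**Bounding $S$.** Let $\sigma_{t,b}\ge\sigma_t$ be the standard deviation after the first $b-1$ queries of round $t$. Given the history and those queries, $x_{t,b}$ has law $q_t$. Thus $\mathbb E\,q_t(\sigma_t^2)\le\mathbb E\,\sigma_{t,b}^2(x_{t,b})$ for every $b$.

Since $v\le\log(1+v)/\log2$ on $[0,1]$, the sum of $\sigma_{t,b}^2(x_{t,b})$ over all $t$ and $b$ is at most $\log\det V_T/\log2\le3\gamma$. With (7), this gives
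$$\mathbb E[\mathbf 1_{\mathcal E}S]\le4\Lambda\gamma/B.\tag{9}$$

**The regret bound.** Lemma 2, (9) and Jensen's inequality give, for $z\in[1/n,2]$,
$$Bz\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\pi_t(\Delta\ge z)\Big]\lesssim\Lambda\Big(B+\frac{\alpha^2\gamma}{z}+Bz^{\frac{\kappa-1}{\kappa+1}}(B_\kappa/B)^{\frac1{1+\kappa}}\Big).$$
Let $z_0=\alpha\sqrt{\gamma/n}$. We have $\Delta\le z_0+\sum_z2z\,\mathbf 1\{\Delta\ge z\}$, where $z$ ranges over the values $2^iz_0\le2$ with $i\ge0$. Substituting in (8) proves the theorem with $(B_\kappa/B)^{1/(1+\kappa)}$ in place of $T_\kappa$.

It remains to prove it with $\gamma$ in place of $T_\kappa$, for which we follow [9]. A round with $V_t\not\preceq2V_{t-1}$ at least doubles the determinant, so there are at most $3\gamma$ such rounds. In any other round, $\sigma_{t-1}^2\le2\sigma_t^2$.

Let $g\sim\mathcal N(0,C_t)$ and let $X$ maximize $g-\Delta$. Then $\Delta(X)\le g(X)-g(x^*)$. By Cauchy–Schwarz and the bound $\mathbb E\max_xg(x)^2/\operatorname{Var}g(x)=O(\log2N)$,
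$$\pi_t(\Delta)\le\mathbb Eg(X)\lesssim\alpha\sqrt{\pi_t(\sigma_t^2)}.$$
Thus $\sum_t\pi_t(\Delta)\lesssim\gamma+\alpha\sqrt{TS}$, and (8) and (9) complete the proof. $\square$

### A.2 Proof of Theorem 2

The instance forces the algorithm to uncover only a few blocks per round, in the spirit of lower bounds for parallel optimization [17]. Constants may depend on $\kappa$.

**The instance.** Let $\ell=C_0\log(2NB\alpha)$, where $C_0$ is large. In particular, $e^{-\ell}\le N^{-\kappa}$ and $\kappa_0:=\kappa-1/\ell\ge(1+\kappa)/2$. Put
$$D=\lceil8\ell^5\rceil,\qquad L=\Big\lfloor\frac{\gamma}{D\ell}\Big\rfloor,\qquad J=\Big\lfloor\frac{N-1}{L}\Big\rfloor.$$
The hypothesis on $T$, with $C$ large, gives $L\ge2T$. Also $J\ge\max\{D,N/(2L)\}$.

Choose $J$ unit vectors in $\mathbb R^D$ that include the coordinate vectors and have pairwise inner products at most $\ell^{-2}$. Normalized random sign vectors supply the other $J-D$, by Hoeffding's inequality and a union bound. Let
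$$r=\lceil(\kappa_0-1)\alpha^2\rceil,\qquad a=\sqrt{(\kappa_0-1)/r}.$$
Then $c\le\alpha a\le1$ for a constant $c>0$.

Take $L$ orthogonal copies of $\mathbb R^D$, called *blocks*, and one further orthogonal unit vector $e_0$. The candidates are $x^*=e_0$ and, in each block, the $J$ chosen vectors scaled by $a$. Let $f=e_0$, so every block candidate has gap $1$.

The initial design evaluates $x^*$ once and each scaled coordinate vector $r$ times. It has size $O(\alpha^2\gamma)$ and gives every block precision $\kappa_0I$. For $C_0$ large, $\log(1+\text{number of evaluations})\le\ell$, so the information gain is at most $(LD+1)\ell/2\le\gamma$.

**The inducing points.** Call a block *fresh* if it has received at most $\alpha^2/\ell$ queries since the initial design. The precision of a fresh block lies between $\kappa_0I$ and $\kappa I$.

Let $j=\lfloor L/(2T)\rfloor$. In each round, use the distinct points of the initial design as inducing points, but omit those of $j$ fresh blocks. If fewer than $j$ blocks are fresh, omit none and call the round a *failure*.

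All matrices are block diagonal, and all observations in the blocks are zero. By (2), the sparse mean is exact and equals $se_0$ for some $s\in[0,1]$. The sparse covariance is $I$ on the omitted blocks and is exact elsewhere. This proves the first claim.

**The omitted blocks attract the batch.** Consider one sample in a round that is not a failure. The omitted blocks contain
$$Q=jJ\ge\max\{D,N/(8T)\}$$
candidates. Their sampled values are $\alpha a$ times standard Gaussians with pairwise correlations at most $\ell^{-2}$.

By Slepian's lemma [18], the maximum of these standard Gaussians stochastically dominates
$$\sqrt{1-\ell^{-2}}\max_{1\le i\le Q}Z_i+Z_0/\ell,$$
where the $Z_i$ are independent standard Gaussians. Define $y$ by $\Pr[Z_0>y]=\ell/Q$, and put
$$y'=\sqrt{1-\ell^{-2}}\,y-\sqrt{2/\ell}.$$
Except with probability $2e^{-\ell}$, the largest sampled value in the omitted blocks exceeds $\alpha ay'$.

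We have $y\le\sqrt{2\ell}$, so $y'^2\ge y^2-5$. Also $\ell/Q\le\ell^{-4}$, so for $C_0$ large we have $y\ge1$ and $\alpha ay'\ge1$.

The sampled value of any other block candidate is centred, with variance at most $\alpha^2a^2/\kappa_0$. Using $e^{-y^2/2}\le6y\Pr[Z_0>y]$ and $Q^{1/\ell}\le e$, it exceeds $\alpha ay'$ with probability at most
$$e^{-\kappa_0y'^2/2}\le C'(y\ell/Q)^{\kappa_0}\le C''\ell^{2\kappa}Q^{-\kappa}.$$
Call a query *stray* if it falls in a block that is not omitted in that round. By a union bound, a query is stray with probability at most
$$\beta=O\big(\ell^{2\kappa}N^{1-\kappa}T^{\kappa}\big).$$

The sampled value at $x^*$ exceeds $1$ with probability at most $1/2$. Hence $x^*$ is queried with probability at most $1/2+2e^{-\ell}\le3/4$. The round therefore has expected regret at least $B/4$.

**Failure is unlikely.** Before round $T$, at most $(T-1)j$ blocks have ever been omitted. A first failure thus requires more than $L-Tj\ge L/2$ blocks to have lost freshness through stray queries alone. This takes more than $L\alpha^2/(2\ell)$ stray queries.

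By Markov's inequality, a failure occurs in the first $T$ rounds with probability at most
$$\frac{2\ell\,TB\beta}{L\alpha^2}=O\Big(\ell^{2\kappa+7}\,\frac{T^{1+\kappa}B}{B_\kappa}\Big).$$
For $C$ large this is at most $1/2$. Summing over rounds gives $R(T,B)\ge TB/8$. $\square$

### A.3 Proof of Proposition 1

Drop the index $t$ and put $E=\Phi(I-\Pi)$. Then
$$\tilde V-V=E^\top E-E^\top\Phi-\Phi^\top E.$$
Both $\Phi V^{-1/2}$ and $V^{-1/2}$ have norm at most $1$. It follows that $(1-3\varepsilon)V\preceq\tilde V\preceq(1+3\varepsilon)V$. This gives the covariance condition, because $(1+3\varepsilon)/(1-3\varepsilon)\le1+12\varepsilon$.

For the mean, (2) gives
$$\tilde V(\tilde\mu-f)=\Pi\Phi^\top Ef+\Pi\Phi^\top\mathbf e-f.$$
On the event (1), the three terms have $\tilde V^{-1}$-norms at most $\varepsilon$, $\sqrt2(u-1)$ and $1$. For the second term we use that $\Pi$ commutes with $\tilde V$ and that $\tilde V\succeq V/2$. Hence
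$$\|\tilde\mu-f\|_V\le\sqrt2(1+\varepsilon)+2(u-1)\le2u.$$

If $\varepsilon\le1/\log N$, then $N^{\kappa-1}\le e^{12}$, so $BT_\kappa=O(B+\alpha\sqrt{B\gamma})$. If $\alpha\ge u\sqrt{\log n}$, then $\Lambda=O(1)$. Theorem 1 now applies. $\square$

### A.4 Proof of Theorem 3

Put $s=\nu+d/2$. We use two standard facts.

- The Matérn RKHS on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with an equivalent norm [19, Corollary 10.13].
- For a regular grid of small spacing $h$ in the unit cube, the sampling inequality of [20] gives
$$\sup_{[0,1]^d}|g|\le C\Big(h^{\nu}\|g\|_{H^s}+\max_{\text{grid}}|g|\Big).$$

**The initial design.** Let $h=1/\lfloor\alpha^{1/\nu}\rfloor$, so that $1\le\alpha h^\nu\le C$. Evaluate each point of the grid of spacing $h$ exactly $r=\lceil h^{-2\nu}\rceil$ times. This uses $n^{d/(2\nu)+o(1)}=o(n)$ evaluations.

If $\|g\|_{V_0}\le1$, then $\|g\|_{H^s}\le C$ and $|g|\le h^\nu$ on the grid. Since $\sigma_0(x)=\sup\{g(x):\|g\|_{V_0}\le1\}$, the sampling inequality gives
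$$\alpha\sigma_t(x)\le\alpha\sigma_0(x)\le C\quad\text{for all }x,t.\tag{10}$$

The first claim follows from Theorem 1 with $\kappa=1$, because $B\asymp n^{1-b}$.

**The sampler.** As $f$ is continuous and non-constant, there is a fixed open subcube on which $\Delta\ge c>0$ for all large $n$. Let $\epsilon=(qd/(2\nu)-b)/2$ and $Q=\lfloor n^\epsilon\rfloor$. For large $n$, we can choose $T$ disjoint groups of $Q$ grid points $x_i$, all at distance at least $h$ from the boundary of the subcube and inside it.

Fix a smooth $\psi$ with $\psi(0)=1$, supported in the open ball of radius $1/2$. Put $\psi_i(x)=\psi((x-x_i)/h)$. These functions have disjoint supports.

In round $t$, draw an exact TS sample and add
$$A\sum_{i\in\text{group }t}Z_i\psi_i,$$
where $A$ is a constant and the $Z_i$ are new independent standard Gaussians. If a query from an earlier round has fallen in the support of one of these $\psi_i$, add nothing.

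**Accuracy.** Disjointness of the supports gives $\|\sum a_i\psi_i\|_{H^m}^2\le Ch^{d-2m}\sum a_i^2$ for integers $0\le m\le\lceil s\rceil$. By interpolation, the same holds for $m=s$. Whenever the perturbation is used, the only data in its support are the $r$ initial evaluations at each $x_i$. Therefore
$$\Big\|\sum a_i\psi_i\Big\|_{V_{t-1}}^2\le(Ch^{-2\nu}+r)\sum a_i^2\le C'\alpha^2\sum a_i^2.$$
Equivalently, $\sum\psi_i\psi_i^\top\preceq C'\alpha^2\Sigma_{t-1}$. Together with (1), this gives Assumption 2 with $\kappa=1+C'A^2$.

**Regret.** By (1), (10) and a union bound, with probability tending to one, all $n$ exact samples are bounded in absolute value on $\mathcal X$ by $C_2\sqrt{\log n}$. The constant $C_2$ does not depend on $A$. With probability tending to one, each of the $n$ draws of $(Z_i)$ also has maximum at least $\sqrt{\log Q}$.

Choose the constant $A$ so that $A\sqrt{\log Q}>2C_2\sqrt{\log n}$ for all large $n$. On these events, every perturbed sample in round $t$ is maximized inside the support of group $t$. By induction, later groups remain untouched, so the perturbation is used in every round. All $n$ queries then have gap at least $c$, and $R(T,B)=\Omega(n)$. $\square$
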